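# RANDOM DESIGNS ARE ASYMPTOTICALLY OF MAXIMUM ENTROPY FOR BROWNIAN SHEET PRIORS IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

A function on the $d$-dimensional unit cube is to be observed at $N$ points, exactly or with Gaussian error. Its prior is either the Brownian sheet or Barry's analysis of variance version of it, with fixed positive variance components. For each fixed $d\ge2$ we find the largest entropy that the observations can have, over all designs, to within $o(N)$. Independent uniform points attain this value. For exact observations this is false when $d=1$, and for $d\ge2$ every grid falls short by an unbounded amount per observation. As a consequence we bound the smallest attainable maximum of the posterior variance, for exact observations, to within an asymptotic factor $\pi^2/4$.

*Key words and phrases.* Bayesian design, Brownian sheet, maximum entropy sampling, Fekete points.

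**1. Introduction and summary.** Consider observations

$$y_i=F(\mathbf x_i)+e_i,\qquad i=1,\dots,N,$$

at a design $X=(\mathbf x_1,\dots,\mathbf x_N)$ in $[0,1]^d$, with independent $N(0,v)$ errors, $v\ge0$. Barry (1986, Sections 2 and 9) gives the mean, main effects and interactions of $F$ independent Gaussian priors. The resulting covariance is

$$Q(\mathbf x,\mathbf y)=\sum_{S\subseteq\{1,\dots,d\}}v_S\prod_{a\in S}h(x_a,y_a),\qquad h(x,y)=\min(x,y)-x-y+\tfrac12(x^2+y^2)+\tfrac13 .$$

We take all $v_S$ fixed and positive, and write $v_*$ for the variance of the highest interaction. We also allow $Q=v_*\prod_a\min(x_a,y_a)$, the Brownian sheet itself.

Barry treats arbitrary designs and grids separately, and his sharper bound is for grids. We ask which design his prior regards as the most informative. Put

$$D(X,v)=\det\big(Q(\mathbf x_i,\mathbf x_{i'})+v\delta_{ii'}\big).$$

Apart from a term not involving $X$, $\frac12\log D$ is the entropy of the data. For $v>0$ it is likewise the expected information about $F$ in the sense of Lindley (1956). Its maximisers are the maximum entropy designs of Shewry and Wynn (1987), which for $v=0$ are also called Fekete points.

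For standard Brownian motion on $[0,1]$, $D(X,0)$ is the product of the spacings. Hence $D^{1/N}=1/N$ for the points $i/N$, while $D^{1/N}\sim e^{-\gamma}/N$ for uniform random points, $\gamma$ being Euler's constant. We show that this advantage of careful placement disappears in two or more dimensions. Define

$$A=\frac{(\log N)^{d-1}}{\pi^{d-1}(d-1)!},\qquad s=s_N=\frac{v_*A^2}{4N},\qquad \phi(\theta)=\min_{g>0}\Big\{\log(\theta+g)+\frac1g\Big\}.$$

The minimum occurs where $g^2=g+\theta$, and $\phi(0)=1$. Sections 4 and 5 together give:

THEOREM. *Fix $d\ge2$ and $\theta\ge0$, and let $v=\theta s_N$. As $N\to\infty$,*

$$\max_X D(X,v)^{1/N}\sim e^{\phi(\theta)}s_N .$$

*If the $\mathbf x_i$ are independent and uniform, the ratio of $D(X,v)^{1/N}$ to this maximum tends to one in probability.*

On the square, with exact observations, the maximum is thus asymptotic to $ev_*(\log N)^2/(4\pi^2N)$. For every grid the value is $O(1/N)$. Other noise levels are covered by Note 1 of Section 6, where we also prove:

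COROLLARY. *Let $d\ge2$ and $v=0$, and let $\sigma_X^2(\mathbf x)$ be the posterior variance of $F(\mathbf x)$. Then*

$$\big(4/\pi^2-o(1)\big)s_N\le\min_X\max_{\mathbf x}\sigma^2_X(\mathbf x)\le(1+o(1))s_N .$$

The earlier work known to us concerns orders of magnitude or independent randomness. Woźniakowski (1992) found the order $s_N$ for the least integrated variance of the sheet. Srinivas, Krause, Kakade and Seeger (2010) and Vakili, Khezeli and Picheny (2021) bound the maximal information through the eigenvalues of the covariance. Neumayer and Ullrich (2026) use determinant maximising designs to obtain optimal orders of uniform error.

The equation $g^2=g+\theta$ is of the kind that governs random matrices with independent entries [see Verdú and Shamai (1999)]. Related approximations for Gaussian process regression are studied by Sollich and Halees (2002). Our main point is that here the random matrix value bounds *every* design. The nearest analogue we know is McKay's (1983) theorem that random regular graphs have asymptotically the most spanning trees.

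Section 2 lists some matrix inequalities. Section 3 splits the prior into fields carried by boxes of equal volume and different shapes. In Section 4 these fields are removed in order of decreasing width, each being exchanged for a small amount of noise. Section 5 deduces the result for random designs from the upper bound and a first moment calculation.

**2. Determinant inequalities.** A covariance function and its matrix at the design are denoted by the same letter. We write $K\preceq K'$ when $K'-K$ is nonnegative definite, and $\|K\|_2^2=\operatorname{tr}K^2$ for symmetric $K$. Constants $C$ never depend on $N$ or on the design.

For $K\succeq0$ let $\mathcal L(K)=\log\det(I+K)$. This function is increasing and subadditive, and

$$\operatorname{tr}K-\tfrac12\|K\|_2^2\le\mathcal L(K)\le\operatorname{tr}K,\tag{2.1}$$

$$\mathcal L(K)\le n\log(1+n^{-1}\operatorname{tr}K)\quad\text{if }\operatorname{rank}K\le n.\tag{2.2}$$

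For positive definite $B$,

$$\log\det(B+K)=\log\det B+\mathcal L(B^{-1/2}KB^{-1/2}).\tag{2.3}$$

Given a partition of the design, let $\mathcal EB$ be $B$ with the entries joining different classes set to zero. Fischer's inequality states that

$$\det B\le\det\mathcal EB.\tag{2.4}$$

If $G=\mathcal EG$, then $\operatorname{tr}(GK)=\operatorname{tr}(G\,\mathcal EK)$.

From now on $d\ge2$ and, by scaling, $v_*=1$.

**3. A decomposition of the prior.** Let $q\ge2$ be an integer. The intervals of *level* $k$ are the $q^k$ equal subintervals partitioning $[0,1]$. For $\mathbf k=(k_1,\dots,k_d)$, a $\mathbf k$-*cell* is a product of intervals of levels $k_1,\dots,k_d$. Put $|\mathbf k|=\sum k_a$ and $\mathbf 1=(1,\dots,1)$. Let $\chi_U$ be the indicator vector of the design points in $U$, and let $H_{\mathbf k}=\sum\chi_U\chi_U'$, summed over the $\mathbf k$-cells.

Let $b(x,y)=\min(x,y)-xy$ be the covariance of the Brownian bridge. Let $b_j$ be that of independent bridges on the intervals of level $j$. By Lévy's construction $b_j=\sum_{m\ge j}c_m$, where $c_m$ is the covariance of the level $m$ bridges interpolated linearly at level $m+1$.

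Fix $\theta,g>0$ and put $\omega=2N/(gA)$, so that $N/s=g^2\omega^2$. Let $J$ be the largest integer with $q^{J+d}\le\omega$. A *shape* is a vector $\mathbf j$ of nonnegative integers with $|\mathbf j|=J$. The number of shapes is

$$\ell=\binom{J+d-1}{d-1}\sim A\Big(\frac{\pi}{\log q}\Big)^{d-1}.\tag{3.1}$$

As in the sparse grid construction of Smolyak (1963), we attach to each shape a tensor product,

$$K_{\mathbf j}=s^{-1}\,b_{j_1}\otimes c_{j_2}\otimes\cdots\otimes c_{j_d}.$$

LEMMA 3.1. *Let $0<\varepsilon<1$. There are $q$ and $C_0$ such that the following hold for all large $N$ and all designs.*

(i) *$Q/s\preceq(1+\varepsilon)^d\big(\sum_{\mathbf j}K_{\mathbf j}+R\big)$, where $R\succeq0$ and $\mathcal L(R/\theta)\le\varepsilon N$.*

(ii) *There are matrices $S_{\mathbf j}\succeq0$, vanishing between different $\mathbf j$-cells and with diagonal entries at most $(1+\varepsilon)g/\ell$, such that for all diagonal $P$ and positive definite $B$,*

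$$\mathcal L(B^{-1/2}PK_{\mathbf j}PB^{-1/2})\le\operatorname{tr}(B^{-1}PS_{\mathbf j}P)+\frac{(1+\varepsilon)N}{g\ell}.$$

(iii) *For every integer $r\ge1$, $K_{\mathbf j}\preceq C_0q^{dr}\ell^{-1}H_{\mathbf j+r\mathbf 1}+R_{\mathbf j}$, where $R_{\mathbf j}\succeq0$ and $\operatorname{tr}R_{\mathbf j}\le C_0q^{-r}N/\ell$.*

PROOF. (i) A process with covariance $h$ or $\min$ is a bridge plus a random linear function. Its covariance is therefore at most $(1+\varepsilon)b+C(1+xy)$. Hence $Q$ is at most $(1+\varepsilon)^db^{\otimes d}$ plus finitely many products having at most $d-1$ factors $b$. Expand those factors as

$$b(x,y)=\sum_{k\ge1}\frac{2\sin\pi kx\,\sin\pi ky}{(\pi k)^2}.$$

By subadditivity the products contribute to $\mathcal L(R/\theta)$ at most

$$C\sum_{k_1,\dots,k_{d-1}\ge1}\log\Big(1+\frac{C\omega^2}{(k_1\cdots k_{d-1})^2}\Big)=O\big(\omega(\log N)^{d-2}\big)=o(N).$$

The difference $b^{\otimes d}-s\sum K_{\mathbf j}$ has terms of two kinds. The terms $b\otimes c_{m_2}\otimes\cdots\otimes c_{m_d}$ with $m_2+\cdots+m_d>J$ have total diagonal $O(J^{d-2}q^{-J})=o(s)$, and so contribute $o(N)$.

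The other terms are $c_{m_1}\otimes\cdots\otimes c_{m_d}$ with $|\mathbf m|=n<J$. Such a term has rank at most $q^{n+d}$ and diagonal at most $q^{-n}$. With $u=q^{n+d}/\omega\le q^{n-J}$, (2.2) bounds its contribution by

$$\omega u\log(1+Cq^du^{-2})\le C\omega u^{1/2}\log q,$$

where $C$ does not depend on $q$. There are at most $\ell$ terms for each $n$, and $\ell\omega\le CN$. Their total is at most $CNq^{-1/2}\log q$, which is below $\varepsilon N/2$ for large $q$.

(ii) The discrete sine expansion of the bridge gives

$$c_0(x,y)=\sum_{k=1}^{q-1}w_k^2f_k(x)f_k(y),\qquad w_k=\frac1{2q\sin(\pi k/2q)}=\frac1{\pi k}+O(q^{-1}),$$

where $f_k$ interpolates $\sqrt2\sin\pi kx$ linearly at level 1. Both $\sum w_k$ and $\sum w_kf_k(x)^2$ are at most $\Gamma=(\log q+C)/\pi$, with $C$ absolute. For the second sum it suffices by convexity to look at the nodes, where Young's (1913) inequality $\sum_{k\le n}k^{-1}\cos kt\ge-1$ applies.

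Rescale to each interval of level $m$, using weights $q^{-2m}w_k^2$ and multiplying the functions by $q^{m/2}$. Taking products, we obtain

$$c_{j_2}\otimes\cdots\otimes c_{j_d}=\sum_\alpha z_\alpha^2\,G_\alpha\otimes G_\alpha,\qquad \sum z_\alpha\le\Gamma^{d-1},\qquad\sum z_\alpha G_\alpha^2\le\Gamma^{d-1}.$$

Expand $b_{j_1}$ in orthonormal sines on each of its intervals. Then $sK_{\mathbf j}=\sum\lambda\,\mathbf f\mathbf f'$, with $q^{j_1}$ terms of weight $\lambda=z_\alpha^2/(\pi kq^{j_1})^2$ for each $\alpha$ and $k\ge1$. Set

$$sS_{\mathbf j}=\sum\frac{\lambda}{1+\omega^2\lambda}\mathbf f\mathbf f',\qquad\psi(u)=\log(1+u)-\frac u{1+u}.$$

Concavity gives $\log(1+\lambda t)\le\psi(\omega^2\lambda)+\lambda t/(1+\omega^2\lambda)$. Apply this with $t=\mathbf f'PB^{-1}P\mathbf f/s$ and use subadditivity. We get the required inequality with last term $\sum\psi(\omega^2\lambda)$. Since $\psi$ is increasing,

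$$\sum\psi(\omega^2\lambda)\le\sum_\alpha\frac1\pi\int_0^\infty\psi(\omega^2z_\alpha^2/t^2)\,dt=\sum_\alpha\frac{\omega z_\alpha}2\le\frac{\omega\Gamma^{d-1}}2 .$$

On any interval the Dirichlet Green function of $-d^2/dx^2+z^2$ has diagonal at most $1/(2z)$. Taking $z=\omega z_\alpha$ shows that the diagonal of $sS_{\mathbf j}$ is at most $\Gamma^{d-1}/(2\omega)$. By (3.1), $\ell\Gamma^{d-1}\le(1+\varepsilon)A$ for large $q$ and $N$. As $\omega A/2=N/g$ and $A/(2\omega)=gs$, (ii) follows.

(iii) Let $Z$ have covariance $sK_{\mathbf j}$, and let $\bar{\mathbf x}$ be the lower corner of the $(\mathbf j+r\mathbf 1)$-cell containing $\mathbf x$. The $a$th factor of the covariance has variance at most $q^{-j_a}$, and increments of variance at most $|x-y|$. Hence

$$\operatorname{Var}\big(Z(\mathbf x)-Z(\bar{\mathbf x})\big)\le d^2q^{-J-r}.$$

The field $Z(\bar{\mathbf x})$ is independent over $\mathbf j$-cells, and in each it takes $q^{dr}$ values of variance at most $q^{-J}$. Its covariance matrix is therefore at most $q^{dr-J}H_{\mathbf j+r\mathbf 1}$. The covariance of a sum of two fields is at most twice the sum of their covariances, and $q^{-J}=O(s/\ell)$. □

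**4. Asymptotics: arbitrary designs.**

THEOREM 4.1. *For fixed $\theta\ge0$, uniformly over designs,*

$$\log\det(\theta I+Q/s)\le N\phi(\theta)+o(N).$$

PROOF. By monotonicity and the continuity of $\phi$ we may suppose $\theta>0$. Let $g$ be the minimiser defining $\phi(\theta)$. Fix $\varepsilon$, and take $q$ from Lemma 3.1.

The main difficulty is that a design may be clustered at many scales, so we need a measure of closeness. For $i,i'$, possibly equal, let $k_a$ be the largest $k\le J$ such that the $a$th coordinates of $\mathbf x_i$ and $\mathbf x_{i'}$ lie in one interval of level $k$. The two points share a $\mathbf j$-cell exactly when the shape $\mathbf j$ belongs to the simplex

$$\Delta_{ii'}=\{\mathbf j\in\mathbb Z^d:|\mathbf j|=J,\ \mathbf j\le\mathbf k\}.$$

If this is nonempty, put $\tau=\tau_{ii'}=|\mathbf k|-J+1$, so that $1\le\tau\le dJ$. Then

$$\text{on }\Delta_{ii'}\text{, each }j_a\text{ lies in }(k_a-\tau,k_a]\text{ and takes each value at most }\tau^{d-2}\text{ times.}\tag{4.1}$$

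Given diagonal matrices $P_{\mathbf j}$, write $i\sim i'$ if for some shape $\mathbf j$ the two points share a $\mathbf j$-cell and both have nonzero entries in $P_{\mathbf j}$. We use two lemmas, whose proofs are deferred.

LEMMA 4.2. *Given $q,r,\Lambda,\varepsilon$, there is $C_1$ such that for every $J\ge r$ and every design there are diagonal matrices $0\preceq P_{\mathbf j}\preceq I$ with*

$$\mathcal L\Big(\frac\Lambda\ell\sum_{\mathbf j}(I-P_{\mathbf j})H_{\mathbf j+r\mathbf 1}(I-P_{\mathbf j})\Big)\le\varepsilon N,\tag{4.2}$$

$$\sum_{i'\sim i}(\tau_{ii'}/J)^{2d-2}\le C_1\quad\text{for all }i.\tag{4.3}$$

LEMMA 4.3. *Along any sequence of designs and diagonal matrices $0\preceq P_{\mathbf j}\preceq I$ satisfying (4.3) with fixed $C_1$,*

$$\log\det\Big(\theta I+\sum_{\mathbf j}P_{\mathbf j}K_{\mathbf j}P_{\mathbf j}\Big)\le N\Big[\log\big(\theta+(1+\varepsilon)g\big)+\frac{1+\varepsilon}g\Big]+o(N).$$

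Choose $r$ with $C_0q^{-r}\le\varepsilon^2\theta$, and apply Lemma 4.2 with $\Lambda=C_0q^{dr}/(\varepsilon\theta)$. For any $K\succeq0$,

$$K\preceq(1+\varepsilon)\big[PKP+\varepsilon^{-1}(I-P)K(I-P)\big].$$

Parts (i) and (iii) of Lemma 3.1, (4.2) and subadditivity now give

$$\log\det(\theta I+Q/s)\le\log\det\Big(\theta I+\sum P_{\mathbf j}K_{\mathbf j}P_{\mathbf j}\Big)+(d+4)\varepsilon N .$$

Apply Lemma 4.3 to a sequence of maximising designs and let $\varepsilon\to0$. □

In the two remaining proofs, $\mathcal E_k$ is the operation in (2.4) for the partition of the design by the level $k$ interval of the *first* coordinate.

PROOF OF LEMMA 4.2. Let $\eta$ and $\beta$ be small and $M\ge1$ large, to be chosen in (c). Let $n_i(\mathbf k)$ count the design points in the $\mathbf k$-cell of $\mathbf x_i$.

(a) *Preliminary weights.* Fix a shape $\mathbf j$. Let $t$ run through the powers of two in $[1,J]$. For each integer vector $\mathbf u\in[t,2t)^{d-1}$ put

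$$\kappa_i(\mathbf u)=\min\Big\{t^{1-d},\ \frac{n_i(\mathbf j+r\mathbf 1+(0,\mathbf u))}{M\ell}\Big\}.$$

Let $\kappa_{it}\le1$ be the sum of these over $\mathbf u$, and set $p_{i\mathbf j}=\prod_t(1-\kappa_{it})$. By telescoping,

$$1-p_{i\mathbf j}=\sum_t\sum_{\mathbf u}\kappa_i(\mathbf u)\prod_{t'<t}(1-\kappa_{it'}).$$

The term indexed by $\mathbf u$ has a constant value $z_U$ on each $(\mathbf j+r\mathbf 1+(0,\mathbf u))$-cell $U$, because the cells used for $t'<t$ are coarser. So the vector $(1-p_{i\mathbf j})_i$ equals $\sum_Uz_U\chi_U$. If $U$ contains $|U|$ design points, then $0\le z_U\le|U|/(M\ell)$. Therefore

$$\sum_Uz_U^2\le\frac1{M\ell}\sum_Uz_U|U|\le\frac N{M\ell}.\tag{4.4}$$

Let $\mathcal G_i$ be the set of shapes with $p_{i\mathbf j}\ge\beta$. For these, every $\kappa_{it}<1$ and $\sum_t\kappa_{it}\le\log(1/\beta)$. Also

$$\kappa_{it}\ge\min\{1,\ t^{d-1}n_i(\mathbf j+(r+2t)\mathbf 1)/(M\ell)\}.$$

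It follows that

$$\sum_{\mathbf j\in\mathcal G_i}\sum_tt^{d-1}n_i(\mathbf j+(r+2t)\mathbf 1)\le M\ell^2\log(1/\beta).\tag{4.5}$$

(b) *The discarded part has little entropy.* Let $F_{\mathbf j}=\operatorname{diag}(1-p_{i\mathbf j})$, and define

$$T_k=\frac{3\Lambda}\ell\sum_{\mathbf j:\,j_1+r=k}F_{\mathbf j}H_{\mathbf j+r\mathbf 1}F_{\mathbf j},\qquad W_k=\frac\eta\ell\sum_{\mathbf m\in\{0,\dots,4J\}^{d-1}}H_{(k,\mathbf m)} .$$

The matrix $W_k$ is an auxiliary covariance. It satisfies $\operatorname{tr}W_k\le C\eta N$, with $C$ depending only on $d$, and $\mathcal E_{k+1}W_k=W_{k+1}$.

Let $V$ be a $(\mathbf j+r\mathbf 1)$-cell with $j_1+r=k$. Then $\mathbf f=F_{\mathbf j}\chi_V=\sum_{U\subseteq V}z_U\chi_U$, and each $\chi_U\chi_U'$ occurs in $W_k$ with coefficient $\eta/\ell$. By the Cauchy–Schwarz inequality,

$$\mathbf f'(I+W_k)^{-1}\mathbf f\le\frac\ell\eta\sum_{U\subseteq V}z_U^2 .$$

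With (4.4), this gives $\sum_k\operatorname{tr}[(I+W_k)^{-1}T_k]\le3\Lambda N/(\eta M)$.

The matrices $T_{k'}$ with $k'>k$ are unchanged by $\mathcal E_{k+1}$. Remove $T_k$ by (2.1) and (2.3), and then apply (2.4):

$$\mathcal L\Big(W_k+\sum_{k'\ge k}T_{k'}\Big)\le\operatorname{tr}[(I+W_k)^{-1}T_k]+\mathcal L\Big(W_{k+1}+\sum_{k'>k}T_{k'}\Big).$$

Iterating from $k=0$,

$$\mathcal L\Big(\sum_kT_k\Big)\le N\Big(C\eta+\frac{3\Lambda}{\eta M}\Big).\tag{4.6}$$

(c) *Final weights.* We thin $\mathcal G_i$ by a rising sun argument. Fix $a$, and use $(j_{a'})_{a'\ne a}$ as coordinates, so that $\mathcal G_i$ lies in the lattice cube $[-J,J]^{d-1}$. In the first coordinate direction, delete each element which is the upper end of a segment of the cube on which the set has density less than $\beta$. On any line, a greedy choice from the upper end covers the deleted elements by disjoint such segments. So at most $\beta(2J+1)$ elements are deleted from that line.

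Repeat with the surviving set in the second direction, and so on. In every box within the cube whose upper corner is a final survivor, $\mathcal G_i$ then has density at least $\beta^{d-1}$. Let $\mathcal G_i^*$ consist of the elements which survive for every choice of $a$. Then $|\mathcal G_i\setminus\mathcal G_i^*|\le C\beta\ell$, with $C$ depending only on $d$.

Let the $i$th entry of $P_{\mathbf j}$ be $p_{i\mathbf j}$ if $\mathbf j\in\mathcal G_i^*$ and $n_i(\mathbf j)\le M\ell$, and zero otherwise. Then

$$I-P_{\mathbf j}=F_{\mathbf j}+F_{\mathbf j}^{(1)}+F_{\mathbf j}^{(2)},$$

where $F^{(1)}_{\mathbf j}$ holds the weights with $n_i(\mathbf j)>M\ell$, and $F^{(2)}_{\mathbf j}$ holds the other weights set to zero. The matrix in (4.2) is at most $\sum T_k$ plus the two analogous sums formed from $F^{(1)}$ and $F^{(2)}$.

At most $N/(M\ell)$ cells of each shape contain more than $M\ell$ points. So the first of these sums has rank at most $q^{dr}N/M$, and its trace is at most $3\Lambda N$. The second has trace at most $3\Lambda(\beta^2+C\beta)N$. By (4.6), (2.1) and (2.2), the left side of (4.2) is at most

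$$N\Big[C\eta+\frac{3\Lambda}{\eta M}+\frac{q^{dr}}M\log(1+3\Lambda M)+C\Lambda\beta\Big].$$

Choose $\eta$ and $\beta$, and then $M$, to obtain (4.2).

(d) *Proof of (4.3).* Let $i'\sim i$. Then $\Delta_{ii'}$ contains some $\mathbf j\in\mathcal G_i^*$, and $k_a-j_a\ge(\tau-1)/d$ for some $a$. We stay in $\Delta_{ii'}$ if we decrease each other coordinate of $\mathbf j$ by at most $(\tau-1)/d^2$ and increase $j_a$ to compensate. These vectors form a box with upper corner $\mathbf j$. By (c),

$$|\mathcal G_i\cap\Delta_{ii'}|\ge\delta\tau^{d-1},\qquad\delta=(\beta/d^2)^{d-1}.$$

Put $u=\lfloor\delta\tau/(2d)\rfloor$. By (4.1), at least $\delta\tau^{d-1}/2$ of these shapes $\mathbf j'$ satisfy $\mathbf j'+u\mathbf 1\le\mathbf k$.

If $\tau$ exceeds a constant $\tau_0$, there is a power of two $t\le J$ with $t\ge\tau/C$ and $r+2t\le u$. The point $i'$ then contributes at least $\tau^{2d-2}/C$ to the left side of (4.5). The partners with $\tau\le\tau_0$ number at most $M\ell^2$, since all partners lie in at most $\ell$ cells containing at most $M\ell$ points each. Hence $\sum_{i'\sim i}\tau^{2d-2}\le C\ell^2\le C_1J^{2d-2}$. □

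PROOF OF LEMMA 4.3. Put $x_{ii'}=\tau_{ii'}/J$. Let $\nu_N$ be the measure on $[0,d]$ which places mass $N^{-1}x_{ii'}^{2d-2}$ at $x_{ii'}$ for each ordered pair $i\sim i'$. By (4.3) its total mass is at most $C_1$. It suffices to argue along a subsequence on which $\nu_N$ converges weakly, say to $\nu$.

(a) *Grouping the shapes.* Fix $\delta,\xi\in(0,1)$. Choose a residue class modulo $\lceil\delta J\rceil$ uniformly at random. Call its members $t_1<\cdots<t_{n-1}$ in $[1,J]$ the *cuts*, and put $t_0=0$ and $t_n=J+1$. Let $K^m$ and $S^m$ be the sums of $P_{\mathbf j}K_{\mathbf j}P_{\mathbf j}$ and $P_{\mathbf j}S_{\mathbf j}P_{\mathbf j}$ over $t_{m-1}\le j_1<t_m$.

Let $\mathcal P_m=\mathcal E_{t_m}$ for $m<n$, and let $\mathcal P_n$ keep only the diagonal. Define

$$V_m=\log\det\big(\theta I+\mathcal P_m(S^1+\cdots+S^m)+K^{m+1}+\cdots+K^n\big).$$

We must bound $V_0$, and we know that $V_n\le N\log(\theta+(1+\varepsilon)g)$.

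(b) *One exchange.* Write $V_{m-1}=\log\det(B_m+K^m)$, and put

$$\bar B_m=\mathcal P_mB_m,\qquad\bar S^m=\mathcal P_mS^m,\qquad O_m=B_m-\bar B_m .$$

Both $B_m$ and $\bar B_m$ are at least $\theta I$. Since $\mathcal P_m$ leaves $K^{m+1},\dots,K^n$ unchanged,

$$O_m=(\mathcal P_{m-1}-\mathcal P_m)(S^1+\cdots+S^{m-1}),\qquad V_m=\log\det(\bar B_m+\bar S^m).$$

Lemma 3.1(ii), subadditivity and (2.4) give

$$V_{m-1}\le\log\det\bar B_m+\operatorname{tr}(B_m^{-1}S^m)+\Psi_m,\qquad\sum_m\Psi_m=(1+\varepsilon)N/g .$$

As $\bar B_m^{-1}$ is block diagonal,

$$\operatorname{tr}(B_m^{-1}S^m)=\operatorname{tr}(\bar B_m^{-1}\bar S^m)-\operatorname{tr}(B_m^{-1}O_m\bar B_m^{-1}S^m).$$

Using the lower bound in (2.1) and summing over $m$,

$$V_0\le V_n+\frac{(1+\varepsilon)N}g+\frac{Z}{2\theta^2}+\sum_m\big|\operatorname{tr}(B_m^{-1}O_m\bar B_m^{-1}S^m)\big|,\qquad Z=\sum_m\|\bar S^m\|_2^2.\tag{4.7}$$

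(c) *Sizes of the entries.* All $S^m_{ii'}$ vanish unless $i\sim i'$. In that case, with $x=x_{ii'}$, (4.1) and Lemma 3.1(ii) give for large $N$

$$\sum_m|S^m_{ii'}|\le Cx^{d-1},\qquad\max_m|S^m_{ii'}|\le Cx^{d-1}\min(1,\delta/x).$$

Here and below $C$ does not depend on $\delta$ or $\xi$. In particular $\sum_m\|S^m\|_2^2\le CN$.

A pair $i\ne i'$ can appear in some $\bar S^m$ or $O_m$ only if a cut lies in $(k_1-\tau,k_1]$. This has probability at most $\min(1,x/\delta)$. For $i=i'$ we have $x\ge1$, so the same bound holds trivially. A pair appears in at most one $O_m$.

Split $O_m=O_m^-+O_m^+$ according as $x_{ii'}\le\xi$ or $x_{ii'}>\xi$. Averaging over the cuts,

$$EZ\le CN\alpha_N,\qquad E\sum_m\|O_m^-\|_2^2\le CN\beta_N,$$

where

$$\alpha_N=\int\min(x/\delta,\delta/x)\,d\nu_N,\qquad\beta_N=\int_{[0,\xi]}\min(1,x/\delta)\,d\nu_N .$$

By the Cauchy–Schwarz inequality, the matrices $O_m^-$ contribute at most $CN\beta_N^{1/2}$ to the expectation of (4.7).

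(d) *Close pairs.* By (4.3), each $i$ has at most $C_1\xi^{2-2d}$ partners with $x_{ii'}>\xi$. So $O_m^+$ has operator norm at most a constant $C_\xi$. If $\Pi_m$ projects onto the coordinates of its nonzero rows, then also $\sum_m\operatorname{tr}\Pi_m\le C_\xi N$. Since $O_m^+=O_m^+\Pi_m$,

$$\big|\operatorname{tr}(B_m^{-1}O_m^+\bar B_m^{-1}S^m)\big|\le C_\xi(\operatorname{tr}S^m)^{1/2}\big[\operatorname{tr}(\bar B_m^{-1}\Pi_m\bar B_m^{-1}S^m)\big]^{1/2}.$$

The matrix $\bar B_m^{-1}\Pi_m\bar B_m^{-1}$ is block diagonal, so $S^m$ may be replaced by $\bar S^m$ in the last trace. That trace is therefore at most $\theta^{-2}(\operatorname{tr}\Pi_m)^{1/2}\|\bar S^m\|_2$. By Hölder's inequality, the sum of these terms over $m$ is at most $C_\xi N^{3/4}Z^{1/4}$.

Thus the last two terms of (4.7) have expectation at most

$$N\big(C\alpha_N+C\beta_N^{1/2}+C_\xi\alpha_N^{1/4}\big).$$

The integrand defining $\alpha_N$ is bounded, continuous and zero at $x=0$. So $\alpha_N$ converges, and its limit tends to zero with $\delta$ by dominated convergence. The integrand defining $\beta_N$ is upper semicontinuous and zero at $x=0$, so $\limsup\beta_N\le\nu((0,\xi])$. Let $N\to\infty$, then $\delta\to0$, then $\xi\to0$. □

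**5. Asymptotics: random designs.** Write $Y(\theta)=\log\det(\theta I+Q/s)$.

THEOREM 5.1. *If the $\mathbf x_i$ are independent and uniform, then $Y(\theta)/N\to\phi(\theta)$ in probability for each $\theta\ge0$.*

PROOF. (a) *The mean determinant.* Suppose first that $\theta>0$. Let $g>1$ solve $g^2=g+\theta$, and let $\omega=2N/(gA)$. Expansion in principal minors and Fredholm's formula give

$$ED(X,v)=\sum_{n=0}^N\frac{N!}{(N-n)!}v^{N-n}\mathsf e_n,\tag{5.1}$$

where $\mathsf e_n$ is the $n$th elementary symmetric function of the eigenvalues of $Q$ on $L^2[0,1]^d$.

Put $\lambda_{\mathbf k}=\prod_a(\pi k_a)^{-2}$ for $\mathbf k\ge\mathbf 1$. These numbers are among the eigenvalues of Barry's covariance, and are smaller than the corresponding eigenvalues of the sheet. Hence

$$\mathsf e_n\ge\omega^{-2n}\,P(\zeta=n)\prod_{\mathbf k}(1+\omega^2\lambda_{\mathbf k}),$$

where $\zeta$ is a sum of independent Bernoulli variables with means $\omega^2\lambda_{\mathbf k}/(1+\omega^2\lambda_{\mathbf k})$. The divisor estimate

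$$\#\{\mathbf k:k_1\cdots k_d\le t\}\sim t(\log t)^{d-1}/(d-1)!\tag{5.2}$$

and partial summation give

$$\sum\log(1+\omega^2\lambda_{\mathbf k})\sim\omega A=2N/g,\qquad E\zeta\sim N/g .$$

Since $\operatorname{Var}\zeta\le E\zeta$, some $n\sim N/g$ has $P(\zeta=n)\ge1/(C\sqrt N)$. Keep only this term of (5.1), with $v=\theta s$. Put $a=1/g$, so that $\theta=g^2(1-a)$. By Stirling's formula,

$$\begin{aligned}\liminf N^{-1}\log Ee^{Y(\theta)}&\ge-a-(1-a)\log(1-a)+(1-a)\log\theta+a\log g^2+2a\\&=a+\log g^2=\phi(\theta).\end{aligned}$$

By Theorem 4.1 the maximum of $e^{Y(\theta)}$ has the same exponential order. So for each $\varepsilon>0$,

$$P\{Y(\theta)\ge N(\phi(\theta)-\varepsilon)\}\ge e^{-o(N)}.\tag{5.3}$$

(b) *Concentration.* Since $\phi(\theta')-\log\theta'\le2/\sqrt{\theta'}$, Theorem 4.1 lets us choose $\theta'>\theta$ such that

$$0\le Y(\theta')-N\log\theta'\le\varepsilon N\tag{5.4}$$

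for all designs and all large $N$.

The difference $U=Y(\theta)-Y(\theta')$ is the sum, over the eigenvalues of $Q/s$, of a bounded monotone function. By interlacing, moving one design point changes $U$ by at most a constant. The bounded differences inequality [McDiarmid (1989)] gives

$$P\{|U-EU|>\varepsilon N\}\le2e^{-N/C}.$$

Comparison with (5.3) and (5.4) shows that $EU\ge N(\phi(\theta)-\log\theta'-3\varepsilon)$ for large $N$. Hence $Y(\theta)\ge N(\phi(\theta)-4\varepsilon)$ with probability tending to one. With Theorem 4.1 this settles the case $\theta>0$.

(c) *Exact observations.* Let $m(u)$ be the expected number of eigenvalues of the matrix $Q/s$ below $u$. We claim that for all large $N$,

$$m(u)\le CNu^{1/(2d)}\quad\text{for all }u>0.\tag{5.5}$$

For $0<w\le1$, let $n$ be the least integer with $2^n\ge N/(w(\log N)^{d-1})$. Then $n\ge\log N$ for large $N$. Consider all $\mathbf k$ with $2^{m_a}\le k_a<2^{m_a+1}$, where $|\mathbf m|=n$ and every $m_a\ge n/(2d)$. Their number $G$ is of order $2^nn^{d-1}$, so $G\ge N/(Cw)$. Let $\rho(\mathbf x,\mathbf y)$ be the average of $\prod_a2\sin\pi k_ax_a\sin\pi k_ay_a$ over these $\mathbf k$.

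We have $Q\succeq b^{\otimes d}/C$, because $b\preceq\min$, $b\preceq C(1+h)$ and all $v_S>0$. Hence

$$Q/s\succeq\frac{4^{-n}G}{Cs}\rho\succeq\frac wC\rho .$$

Summing the squared sines shows that $\rho(\mathbf x,\mathbf x)\ge2^{-d}$ unless some coordinate is within $2^{-n/(2d)}$ of $0$ or $1$. The expected number of such exceptional design points is at most $CNw^{1/(2d)}$. By orthonormality, the off-diagonal part of the matrix $\rho$ has expected squared norm $\|\cdot\|_2^2$ at most $N^2/G\le CNw$. So it has on average at most $CNw$ eigenvalues below $-2^{-d-1}$.

By Weyl's inequalities, $\rho$ has on average at most $CNw^{1/(2d)}$ eigenvalues below $2^{-d-1}$. This proves (5.5) for small $u$, and for other $u$ it is trivial. Consequently

$$0\le E[Y(\theta)-Y(0)]=\int_0^\infty\frac{\theta\,m(u)}{u(u+\theta)}\,du\le CN\theta^{1/(2d)} .$$

The case $\theta=0$ follows from Markov's inequality and the continuity of $\phi$. □

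Theorems 4.1 and 5.1 prove the theorem of Section 1.

**6. Grids and uniform error.** In this section $v=0$, except in the notes.

THEOREM 6.1. *For every product grid $X$ with $N$ points, $D(X,0)^{1/N}\le C/N$.*

PROOF. We have $Q\preceq C\prod_a(1+\min(x_a,y_a))$. At points $t_1<\cdots<t_m$, the kernel $1+\min$ has determinant

$$(1+t_1)\prod_{i\ge2}(t_i-t_{i-1})\le(2/m)^m .$$

On an $m_1\times\cdots\times m_d$ grid, the Kronecker product of these matrices has determinant at most $\prod_a(2/m_a)^N=(2^d/N)^N$. □

Each observation on a grid therefore carries at least $(d-1)\log\log N-O(1)$ less entropy, on average, than one in a random design.

PROOF OF THE COROLLARY. The integrated posterior variance is at least the sum of the eigenvalues of $Q$ on $L^2$ beyond the $N$ largest. By (5.2) and its analogue for half-integers, the $k$th eigenvalue is asymptotic to $(\log k)^{2d-2}/(\pi^d(d-1)!\,k)^2$. The sum is thus asymptotic to $A^2/(\pi^2N)=4s_N/\pi^2$, which gives the lower bound.

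Let $D_n$ be the maximal determinant for $n$ points, attained at $X_n$. Adding a point $\mathbf x$ multiplies the determinant by $\sigma^2_{X_n}(\mathbf x)$, so

$$\max_{\mathbf x}\sigma^2_{X_n}(\mathbf x)\le D_{n+1}/D_n .$$

We have shown that $\log D_n=n\log(es_n)+o(n)$. The average of $\log(D_{n+1}/D_n)$ over $(1-\varepsilon)N\le n<N$ is therefore

$$\log s_N+1+\varepsilon^{-1}(1-\varepsilon)\log(1-\varepsilon)+o(1).$$

For some $n$ in this range, $\log(D_{n+1}/D_n)$ is at most the average. Complete $X_n$ arbitrarily to $N$ points and let $\varepsilon\to0$. □

NOTES. 1. For any sequence of error variances $v_N\ge0$, a uniform random design has $\log D$ within $o(N)$ of the maximum, in probability. To see this, pass to a subsequence on which $v_N/s_N$ converges in $[0,\infty]$. For a finite limit, use monotonicity in $v$ and the continuity of $\phi$. For an infinite limit, (5.4) shows that every design has $\log D=N\log v_N+o(N)$, so in that case the statement does not distinguish between designs.

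2. Barry lets the variance $v_\emptyset$ of the overall mean tend to infinity. This does not affect the theorem of Section 1. If $B$ is the (nonsingular) covariance matrix of the data for $v_\emptyset=1$, then $D/v_\emptyset\to(1'B^{-1}1)\det B$, and the first factor lies between $1/B_{11}$ and $1$.

3. The proof of Lemma 4.3 uses compactness and gives no rate for the $o(N)$ term. We make no claim about how much an optimised design may gain at moderate $N$.
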